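# How Many Choices Reveal the Center of a Generalized Top-$k$ Mallows Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized top-$k$ Mallows model describes customers who rank a few favorite products and are indifferent among the others. Haddadan and Ahmadian (2025) state that its center can be learned from $\Theta(r^2\log n)$ choices, given $n$ products, assortments of size $r$, and $\beta w_{\min}\ge\log 3$. We show that under these hypotheses the optimal number of choices is $\Theta\big((n^4/r)\log(1/\delta)\big)$, for $2\le r\le n/2$, $k\le n/2$ and error probability $\delta\le 1/n$. Our contributions are: (1) lower bounds against all adaptive learners, together with an example in which the best product is not the most frequently chosen one; (2) a matching algorithm, which orders two products by summing choice margins around a triangle; and (3) the optimal rate, up to constant factors, under any given lower bound on the tie penalty $p$. As $p$ grows to order $(\log n)/n$, the factor $n^4/r$ falls to $n/r+k$. The fourth power is caused by the product weights: with equal weights, the worst-case rate is $n^3/r^2$ up to a logarithm.

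## 1 Introduction

A seller rarely sees a customer's ranking. She offers an *assortment* and sees which product, if any, is bought. A model of rankings is useful to her only to the extent that it can be learned from such *choices*.

Haddadan and Ahmadian (2025), henceforth HA, introduced the generalized top-$k$ Mallows model (TopKGMM) for this setting. Each customer holds a noisy copy of a central top-$k$ list, and each product of the center has its own weight. Their algorithm BuCChoi learns the center by repeatedly looking for the most popular product of an assortment. Their Theorem 5.1 asserts that $\Theta(r^2\log n)$ choices suffice.

In this paper we determine the best possible guarantee under the hypotheses of that theorem. It is polynomially larger than the stated one. The reason is that a product can be popular either because it is early in the center or because its weight is large, and the two effects can cancel exactly. The signal that remains is of the order of the probability that a customer lists two specified products, which can be $\Theta(1/n^2)$. We also show that this remaining signal never cancels, and that three assortments suffice to measure it.

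### 1.1 Related Work

**Choice modeling.** Désir et al. (2021) use the Mallows model on permutations to predict choices, and Feng and Tang (2022) study a tractable variant. Active learning from choices has been analyzed for the Plackett–Luce model (Saha and Gopalan, 2019) and for non-parametric models (Susan et al., 2022). For random utility models, Alovisetti et al. (2026) show that rarely chosen items make ranking from winner feedback expensive. None of these results covers TopKGMM. Manzini and Mariotti (2014) showed that popularity and preference can differ when customers consider only some alternatives, and our examples are in that spirit.

**Mallows model.** The model of Mallows (1957) was given weights by Fligner and Verducci (1986). Chierichetti et al. (2018) defined the unweighted top-$k$ model, building on the distances of Fagin et al. (2003), and studied the reconstruction of its center from whole lists. Busa-Fekete et al. (2019) and Collas and Irurozki (2021) also learn from whole rankings or lists. HA is the closest work, and we know of no other analysis of learning a TopKGMM center from choices. We keep their plan of first finding the products of the center and then sorting them.

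**Ranking from noisy comparisons.** Feige et al. (1994) and Ren et al. (2019) assume that the better item wins more often, which fails here. Our comparison statistic is the combinatorial curl of Jiang et al. (2011). They use it to measure inconsistency, whereas in TopKGMM its sign gives the ranking. Our lower bounds use the change-of-measure inequality of Kaufmann et al. (2016).

### 1.2 Summary of Contributions

Let $K$ bound the length $k$ of the center. Let $\rho\in[1/n,1]$ encode a promise $3^{p(n-k)}\ge\rho n$ on the tie penalty. For $\rho=1/n$ the promise is empty. Define

$$V=\rho+\frac1r,\qquad \Psi=\underbrace{\frac{V}{\rho^4}}_{\text{ordering two products}}+\underbrace{\frac nr\cdot\frac{V}{\rho^2}}_{\text{finding the products}}+\underbrace{K}_{\text{sorting}} .$$

1. *Lower bound.* Every learner needs $\Omega(\Psi\log(1/\delta))$ choices (Theorem 3.1). The first term is needed even when everything is known except the order of two products. For $r=1$ the center is not identifiable.

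2. *Learning the center.* TRIangles of CHoices (TriCh) uses $O(\Psi\log(n/\delta))$ choices without knowing $k$, $\beta$, $p$ or the weights (Theorem 4.1). For $\delta\le1/n$ the two bounds agree up to an absolute constant. In particular, $\Psi=\Theta(n^4/r)$ for $\rho=1/n$, and $\Psi=\Theta(n/r+K)$ for $\rho=1$.

3. *Variants.* With equal weights the first term disappears. The rate $n^4/r$ persists when the learner may vary the assortment size. Under the second convention for ties that appears in HA, it holds for every fixed $p$ (Section 5).

These results do not affect HA's algorithms for sampling and for computing choice probabilities.

## 2 Preliminaries and Definitions

The *options* are $N=[n]\cup\{\varnothing\}$, where $\varnothing$ means no purchase. A top-$k$ list $\tau$ is a sequence of $k$ distinct options, which we call *listed*. We write $x\succ_\tau y$, and say that $x$ is above $y$, if $x$ is listed and $y$ is either unlisted or listed after $x$.

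The center $\tau^*$ is a top-$k$ list that does not contain $\varnothing$. Unless stated otherwise, we name the products so that $\tau^*=(1,\dots,k)$. The other options, including $\varnothing$, are *outsiders*. For $i\in[k]$, the options in $N\setminus[i]$ are *later than* $i$.

**The model.** Let $I_i(\tau)$ count the later options that are above $i$. Let $P_i(\tau)$ count the unlisted later options if $i$ is unlisted, and let it be $0$ otherwise. Let $h(\tau)$ count the listed outsiders. Given $\beta,p>0$ and $w_0,\dots,w_k\ge0$, put $a_i=e^{\beta w_i}$. The TopKGMM distribution $\mathcal D$ (HA, Definition 2.1) gives $\tau$ probability proportional to

$$W(\tau)=e^{-\beta w_0p\binom{h(\tau)}2}\prod_{i=1}^k a_i^{-I_i(\tau)-pP_i(\tau)} .$$

It is invariant under permutations of the outsiders. If $i$ is unlisted, then

$$I_i\ge k-i+1\qquad\text{and}\qquad I_i+P_i=n+1-i. \tag{1}$$

**Choices.** A customer who is offered $\mathcal A\subseteq[n]$ draws a fresh $\tau\sim\mathcal D$. She picks the highest listed option of $\mathcal A\cup\{\varnothing\}$, or a uniform one if none is listed. We write $\mathcal C_{\mathcal D}(x,\mathcal A)$ for the probability that she picks $x$.

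**Definition 2.1 (Sample complexity).** The class $\mathcal M(K,\rho)$ consists of all TopKGMM distributions with

$$1\le k\le K,\qquad \varnothing\notin\tau^*,\qquad a_1,\dots,a_k\ge3,\qquad 3^{p(n-k)}\ge\rho n .$$

A *learner* adaptively offers assortments of size $r$, observes the choices, and outputs a list. It is *$\delta$-correct* if it outputs $\tau^*$ with probability at least $1-\delta$ on every member of the class. Its *cost* is the supremum, over the class, of the expected number of choices it observes.

The condition $a_i\ge3$ is HA's hypothesis $\beta\ge\log3/w_{\min}$. Unless stated otherwise,

$$n\ge40,\qquad 2\le K\le n/2,\qquad 2\le r\le n/2,\qquad 1/n\le\rho\le1,\qquad 0<\delta\le1/4,$$

and implied constants are absolute.

## 3 Lower bounds for learning from choice data

**Theorem 3.1 (Lower bound).** Every $\delta$-correct learner for $\mathcal M(K,\rho)$ has cost $\Omega(\Psi\log(1/\delta))$.

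For $K=2$ and $\rho=1/n$ the bound is $\Omega(n^4/r)$. Hence Theorem 5.1 of HA does not hold as stated. This remains so if its $\Theta(r^2\log n)$ is read as a count per assortment, because BuCChoi uses $O(n/r)$ assortments when $k=2$.

We describe here the construction behind the first term of $\Psi$. The proofs are in Appendix A.1.

### 3.1 Centers of length two

Let $\tau^*=(1,2)$, and set

$$a=a_1,\quad b=a_2,\quad s=p(n-2),\quad G=a^{1+s},\quad H=b^{1+s},\quad g=e^{\beta w_0p}\,b^{-p}.$$

Every $g\ge1$ arises from some $w_0\ge0$. After multiplication by $abGH$, the weights of the lists are as follows, where $o,o'$ are any two of the $n-1$ outsiders.

| list | $(1,2)$ | $(2,1)$ | $(1,o)$ | $(o,1)$ | $(2,o)$ | $(o,2)$ | $(o,o')$ |
|---|---|---|---|---|---|---|---|
| weight | $abGH$ | $bGH$ | $abG$ | $bG$ | $bH$ | $H$ | $1/g$ |

*Table 1: TopKGMM for $k=2$.*

Let $Z$ be the total of these weights over all lists. The *mirror* $\mathcal D'$ of $\mathcal D$ is obtained by exchanging the names $1$ and $2$, so its center is $(2,1)$. Put

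$$u_1=b(aG-H),\qquad u_2=bG-H,\qquad \theta=1-\frac{r+1}{n}.$$

**Lemma 3.2.** Let $|\mathcal A|=r\ge1$.

1. If $1,2\notin\mathcal A$, the choice is uniform under both $\mathcal D$ and $\mathcal D'$.
2. If $\mathcal A$ contains exactly one of $1,2$, and $u_1+\theta u_2=0$, the choice has the same law under $\mathcal D$ and $\mathcal D'$.
3. If $1,2\in\mathcal A$, then
$$Z\big(\mathcal C_{\mathcal D}(1,\mathcal A)-\mathcal C_{\mathcal D}(2,\mathcal A)\big)=(a-1)bGH+(n-1)u_1+(n-r)u_2 .$$

**Example 3.3 (Popularity reverses the center).** Take $\beta=\log3$, $(w_0,w_1,w_2)=(2,1,2)$ and $p=1/(n-2)$. Then $u_1=-486$ and $u_2=0$, and the expression in part 3 equals $486(28-n)<0$. So product 2 is chosen more often than product 1 from every assortment that contains both. This contradicts Lemmas 5.2 and A.1 of HA, and more samples do not repair their procedure FindTop.

### 3.2 A balanced pair

By tuning $b$, we make every assortment useless unless it contains both products.

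**Lemma 3.4.** Let $1\le r\le n/2$, $a=3$, $g=1$ and $3^s=3\rho n$. There is $b\in(3,11]$ for which $\mathcal D,\mathcal D'\in\mathcal M(2,\rho)$ satisfy, for all $\mathcal A$ of size $r$,

$$\mathrm{KL}\big(\mathcal C_{\mathcal D}(\cdot,\mathcal A)\,\|\,\mathcal C_{\mathcal D'}(\cdot,\mathcal A)\big)=\begin{cases}O(\rho^4/V)&\text{if }1,2\in\mathcal A,\\ 0&\text{otherwise.}\end{cases}$$

In particular, for $r=1$ no number of choices determines the center.

## 4 Learning the center: TriCh

**Theorem 4.1 (Learning the center).** Given only $n,r,\rho$ and $\delta$, TriCh is $\delta$-correct for $\mathcal M(K,\rho)$ and has cost $O(\Psi\log(n/\delta))$.

The input $\rho=1/n$ is always valid. The proofs for this section are in Appendix A.2.

The algorithm is built from *probes*. A probe is a variable $X\in\{-1,0,1\}$ computed from one choice. If it has mean $\mu$ and is nonzero with probability $q$, its *difficulty* is $q/\mu^2$. Fix $\eta=\delta n^{-9}$. The procedure SignTest draws independent copies of $X$, keeping their sum $S$ and the number $R$ of nonzero draws. It stops as soon as $R\ge1$ and $S^2\ge2R\log(4R^2/\eta)$, and returns the sign of $S$.

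**Lemma 4.2.** The following holds with probability at least $1-2\eta$. If $\mu=0$, SignTest never stops. Otherwise it returns the sign of $\mu$ within $O\big(q\mu^{-2}\log\frac1{|\mu|\eta}\big)$ draws.

Earlier products of the center are easier to detect. To express this, put

$$\rho_i=\min\{1,2^{k-i}\rho\},\qquad c_i=\frac{\rho_i+1/r}{\rho_i^2}.$$

Then $1\le c_1\le\dots\le c_k=V/\rho^2$.

### 4.1 Detecting a product of the center

The *detection probe* of $x\in\mathcal A$ is $+1$ if $x$ is chosen, $-1$ if $\varnothing$ is chosen, and $0$ otherwise. By symmetry it has mean $0$ when $x$ is an outsider.

**Lemma 4.3.** If $i$ is the earliest product of the center in $\mathcal A$, its detection probe has mean $\Omega(\rho_i)$ and difficulty $O(c_i)$.

### 4.2 Ordering two products

Fix a set $L$ of $r-1$ outsiders that contains $\varnothing$, and one more outsider $o$. For distinct $x,y\notin L$, the assortment $\mathcal A_{xy}=\{x,y\}\cup(L\setminus\{\varnothing\})$ has size $r$. Define

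$$\operatorname{mar}(x,y)=\mathcal C_{\mathcal D}(x,\mathcal A_{xy})-\mathcal C_{\mathcal D}(y,\mathcal A_{xy}),$$
$$\operatorname{curl}(i,j)=\operatorname{mar}(i,j)+\operatorname{mar}(j,o)+\operatorname{mar}(o,i).$$

Note that $\operatorname{curl}(j,i)=-\operatorname{curl}(i,j)$. A customer who lists only one of $i,j,o$ contributes zero to the curl. Such customers are the source of the reversal in Example 3.3.

The *triangle probe* of $(i,j)$ picks $(x,y)$ uniformly from $(i,j),(j,o),(o,i)$ and offers $\mathcal A_{xy}$. It is $+1$ if $x$ is chosen, $-1$ if $y$ is chosen, and $0$ otherwise. Its mean is $\operatorname{curl}(i,j)/3$.

**Lemma 4.4 (The curl gives the order).** If $i<j\le k$, the triangle probe of $(i,j)$ has mean at least $\frac2{225}\rho_i\rho_j$ and difficulty $O(c_i/\rho_j^2)$.

### 4.3 The algorithm

We use the following theorem of Feige et al. (1994); see also Ren et al. (2019, Section 2).

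**Fact 4.5 (Noisy sorting).** Suppose comparisons are independent and each is correct with probability at least $1/2+\Delta$, for a known constant $\Delta>0$. Then $m$ items can be sorted with error probability at most $\eta$ using $O(m\log(m/\eta))$ comparisons.

**Algorithm TriCh.** Let $C_1$, and then $C_2$, be sufficiently large constants. All products start *undecided*.

1. While some product is undecided:
   - Form $\mathcal A$ from $r$ undecided products. If fewer remain, pad them with rejected products.
   - Offer $\mathcal A$ up to $C_1V\rho^{-2}\log(n/\delta)$ times. On these choices, run SignTest for the detection probes of all $x\in\mathcal A$.
   - As soon as a test stops, *accept* its product and end the round. If none stops, *reject* all of $\mathcal A$.
2. Let $k$ be the number of accepted products, and let $k_0=|\{i\in[k]:\rho_i=1\}|$. Take $o$ and $L\setminus\{\varnothing\}$ from the rejected products.
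3. Sort the accepted products by quicksort with uniformly random pivots. Make each comparison by SignTest on the triangle probe.
4. Whenever a subproblem of step 3 occupies only positions in $[k_0]$, solve it by Fact 4.5 instead. There a comparison is a single triangle probe, with the value $0$ replaced by a random sign.

If a step cannot be carried out, or $C_2n^6\log(n/\delta)$ choices have been used, the algorithm stops with an arbitrary output.

## 5 Variants of the problem

The proofs for this section are in Appendix A.3. The first result shows that the term $V/\rho^4$ is due to the weights.

**Theorem 5.1 (Equal weights).** Restrict $\mathcal M(K,\rho)$ to $a_1=\dots=a_k$, and let $\Psi_0=nV/(r\rho^2)+K$. The optimal cost is $\Omega(\Psi_0)$ and $O(\Psi_0\log(n/\delta))$. For $\rho=1/n$ we have $\Psi_0=\Theta(n^3/r^2)$.

The pair in Lemma 3.4 is tuned to one assortment size. A different pair defeats all sizes at once.

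**Theorem 5.2 (Assortments of varying size).** Let $2\le r\le n$ and $\delta\le1/n$, and allow all assortments of size at most $r$. The optimal cost for $\mathcal M(K,1/n)$ is $\Theta((n^4/r)\log(1/\delta))$. With unrestricted assortments it is therefore $\Theta(n^3\log(1/\delta))$.

We have followed HA's Definition 2.1 and their sampling algorithm, in which $P_i$ counts all unlisted later options. Their equation (1) and their worked example charge a tie only when both options lie in $\tau\cup\tau^*$. Under that reading, the hard instances do not need a small $p$.

**Theorem 5.3 (The other convention for ties).** Let $P_i$ count only products of the center. For every fixed $p>0$ and every $\delta\le1/n$, the optimal cost for $\mathcal M(K,1/n)$ with this $p$ is $\Theta((n^4/r)\log(1/\delta))$. The constant in the lower bound depends on $p$.

## 6 Conclusion

For $\beta w_{\min}\ge\log3$ and $\delta\le1/n$, learning the center of a TopKGMM takes $\Theta(\Psi\log(1/\delta))$ choices. Popularity identifies the products of the center, and the curl identifies their order. For constant $\delta$ our bounds differ by a factor $\log n$. We leave that factor open, as well as the case $\beta w_{\min}<\log3$.

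## A Missing proofs and details

### A.1 Missing proofs from Section 3

**Proof of Lemma 3.2.** Part 1 follows from the symmetry of the outsiders. Write $W_{xy}$ for the entries of Table 1.

Suppose $1\in\mathcal A$ and $2\notin\mathcal A$. Then $\mathcal A\cup\{\varnothing\}$ contains $r$ outsiders, so

$$Z\,\mathcal C_{\mathcal D}(1,\mathcal A)=W_{12}+W_{21}+(n-1)W_{1o}+(n-1-r)W_{o1}+\frac{n-1-r}{r+1}\big(W_{2o}+W_{o2}+(n-2-r)W_{oo'}\big).$$

The formula for $\mathcal D'$ has the subscripts $1$ and $2$ exchanged. Since $W_{1o}-W_{2o}=u_1$ and $W_{o1}-W_{o2}=u_2$, the difference is

$$(n-1)u_1+(n-1-r)u_2-\frac{n-1-r}{r+1}(u_1+u_2)=\frac{rn}{r+1}(u_1+\theta u_2).$$

The outsiders share the remaining probability equally. The case $2\in\mathcal A$, $1\notin\mathcal A$ is symmetric. This proves part 2.

If $1,2\in\mathcal A$, then $\mathcal A\cup\{\varnothing\}$ contains $r-1$ outsiders, so

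$$Z\,\mathcal C_{\mathcal D}(2,\mathcal A)=W_{21}+(n-1)W_{2o}+(n-r)W_{o2}+\frac{(n-r)(n-r-1)}{r+1}W_{oo'} . \tag{2}$$

Subtracting this from the analogous formula for product 1 gives part 3. ∎

**Proof of Lemma 3.4.** Here $G=9\rho n$ and $0<\theta<1$. The equation $u_1+\theta u_2=0$ reads $bG(3+\theta)=H(b+\theta)$, that is,

$$b^s(b+\theta)=3^{1+s}(3+\theta).$$

The left side is smaller than the right side at $b=3$, and at least as large at $b=11$. Let $b\in(3,11]$ be a solution. Parts 1 and 2 of Lemma 3.2 give the case of zero divergence.

Now let $1,2\in\mathcal A$, and write $\pi_x=\mathcal C_{\mathcal D}(x,\mathcal A)$. We have $H=bG(3+\theta)/(b+\theta)\in[3G,4G]$ and $0\le u_2\le11G$. Since $G\le9n$, Table 1 gives $Z=\Theta(n^2)$. Substituting $u_1=-\theta u_2$ and $n\theta=n-r-1$ in part 3 gives

$$0\le\pi_1-\pi_2=\frac{2bGH+(1+\theta)u_2}{Z}=O(\rho^2).$$

The second and fourth terms of (2) give $\pi_2=\Omega(\rho+1/r)$. The mirror exchanges $\pi_1$ and $\pi_2$ and preserves the other probabilities. So the divergence is

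$$(\pi_1-\pi_2)\log\frac{\pi_1}{\pi_2}\le\frac{(\pi_1-\pi_2)^2}{\pi_2}=O(\rho^4/V).\qquad∎$$

We need three more tools. Write $\mathrm{KL}_{\mathcal A}(\mathcal D\|\mathcal D')$ for the divergence between the two choice laws on $\mathcal A$. Let $T_{\mathcal A}$ be the number of times $\mathcal A$ is offered.

*Change of measure.* Suppose the two choice laws are mutually absolutely continuous for each $\mathcal A$, and the learner stops almost surely. Lemma 1 of Kaufmann et al. (2016) states that, for every event $E$ determined by the run,

$$\sum_{\mathcal A}\mathbb E_{\mathcal D}[T_{\mathcal A}]\,\mathrm{KL}_{\mathcal A}(\mathcal D\|\mathcal D')\ge \mathrm{kl}\big(\mathbb P_{\mathcal D}[E],\mathbb P_{\mathcal D'}[E]\big), \tag{3}$$

where $\mathrm{kl}$ is the binary divergence. If the centers differ and the learner is $\delta$-correct, take $E$ to be the event that it outputs the center of $\mathcal D$. The right side is then at least $\Lambda:=\mathrm{kl}(1-\delta,\delta)=\Omega(\log(1/\delta))$.

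*Limits.* A $\delta$-correct learner of cost $T$ keeps both guarantees on any limit of members of the class that share a center. Indeed, the law of its first $t$ steps is continuous in the choice probabilities. In the limit, those steps use at most $T$ choices in expectation and give a wrong output with probability at most $\delta$. Now let $t\to\infty$.

*A tilted uniform law.* Let $U$ be uniform on $r+1$ options. Let $U'=(1-\kappa)U+\kappa\mathbf 1_x$, where $\mathbf 1_x$ is the point mass at one of them and $\kappa/(1-\kappa)\le9\rho$. Then $\mathrm{KL}(U\|U')\le-\log(1-\kappa)\le9\rho$. Also $\mathrm{KL}(U\|U')\le\chi^2(U\|U')\le r\kappa^2/(1-\kappa)\le81r\rho^2$. Together these give

$$\mathrm{KL}(U\|U')=O(\rho^2/V). \tag{4}$$

**Proof of Theorem 3.1.** Let a $\delta$-correct learner have finite cost $T$. It suffices to bound $T$ below by each of the three terms.

*First term.* Inequality (3) for the pair of Lemma 3.4 gives $T=\Omega(\Lambda V/\rho^4)$.

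*Second term.* Fix $p$ by $3^{p(n-2)}=3\rho n$, take $w_0=0$, and let $a_1\to\infty$. Let $\mathcal D_0$ be the limit with center $(1)$. It always produces the list $(1)$. For $x\in\{2,\dots,n\}$, let $\mathcal D_x$ be the limit with center $(1,x)$ and $b=3$.

By Table 1, a list from $\mathcal D_x$ starts with $1$. With probability $\kappa=(H-1)/(H-1+n)$, where $H=9\rho n$, its second entry is set to $x$. Otherwise that entry is uniform on $N\setminus\{1\}$.

If $1\in\mathcal A$, both models choose $1$. If $1,x\notin\mathcal A$, both choose uniformly. In the remaining case (4) applies. By (3), under $\mathcal D_0$ each of the $n-1$ products $x$ is offered $\Omega(\Lambda V/\rho^2)$ times in expectation. An assortment holds $r$ products, so $T=\Omega(\Lambda nV/(r\rho^2))$.

*Third term.* Take $k=K$ and all $a_i=3$, and let $p\to\infty$. The limit $\mathcal D$ is the classical Mallows model on $[K]$. In it the $I_i$ are independent truncated geometric variables (Fligner and Verducci, 1986), and $\mathbb P[I_i=0]\ge2/3$.

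For $i<K$, obtain $\mathcal D_i$ by exchanging the names $i$ and $i+1$, and couple it with $\mathcal D$ by this exchange. The likelihood ratio of the two models lies in $[1/3,3]$. Hence $\mathrm{KL}_{\mathcal A}(\mathcal D\|\mathcal D_i)\le2(\log3)\,d_i$, where $d_i$ is the total variation distance between the choice laws on $\mathcal A$.

If $i,i+1\notin\mathcal A$, then $d_i=0$. Otherwise let $t=|\mathcal A\cap[i-1]|$. The coupled choices agree whenever some $m\in\mathcal A\cap[i-1]$ has $I_m=0$, so $d_i\le3^{-t}$. Each $t$ arises from at most two values of $i$, because the $(t+1)$-st smallest element of $\mathcal A$ must be $i$ or $i+1$. Thus $\sum_id_i\le3$ for every $\mathcal A$. Summing (3) over $i$ gives $6(\log3)\,T\ge(K-1)\Lambda$. ∎

### A.2 Missing proofs from Section 4

We compare probabilities by editing lists. The *$j$-sublist* of $\tau$ is the subsequence of entries outside $[j-1]$. When we edit it, the new subsequence occupies the same positions of $\tau$. Such an edit leaves $I_m$ and $P_m$ unchanged for all $m<j$.

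In particular, if $j$ is listed, *sliding* it up by $d$ places in its sublist lowers $I_j$ by $d$ and changes no other count. This multiplies $W$ by $a_j^d\ge3^d$.

Let $F_j$ be the event $I_j=0$. On this event $j$ is listed and is above every later option.

**Lemma A.1 (Exchange).** Let $j\in[k]$, and let $o$ be an outsider with $o\succ_\tau j$. Obtain $\tau'$ by exchanging the names $j$ and $o$. If $j$ is listed or $p\le1$, then $W(\tau')\ge3W(\tau)$.

*Proof.* The counts of each $m<j$ are unchanged. The count $I_j$ drops by at least one, and neither $P_j$ nor $h$ increases. For listed $m>j$, the count $I_m$ does not increase, since $o$ moves down or leaves the list. For unlisted $m>j$, nothing changes if $j$ was listed. If $j$ was unlisted, then $I_m$ drops by one and $P_m$ rises by one, which multiplies $W$ by $a_m^{1-p}\ge1$. ∎

**Lemma A.2 (Promotion).** Let $p\le1/2$. For $j\in[k]$ and $i\in[k]\setminus\{j\}$,

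$$\mathbb P[j\text{ listed}]\le\tfrac32\,\mathbb P[F_j],\qquad \mathbb P[F_j]\ge\tfrac25\rho_j,\qquad \mathbb P[F_i\cap F_j]\ge\tfrac25\rho_j\,\mathbb P[F_i].$$

*Proof.* Define a map $\Phi$ from all lists into $F_j$. If $j$ is listed, slide it to the head of its sublist. If $j$ is unlisted, some outsider is listed. In that case delete the last outsider from the $j$-sublist and put $j$ at its head. The map increases no $I_m$, so $\Phi(F_i)\subseteq F_i\cap F_j$.

Fix $\tau'\in F_j$. Its preimages that list $j$ have total weight at most $W(\tau')\sum_{d\ge0}3^{-d}=\frac32W(\tau')$. This proves the first inequality.

Let $t$ be the length of the $j$-sublist of $\tau'$. Write $t=t_0+d$, where $t_0=k-j+1$ and $d\ge0$. A preimage $\tau$ that omits $j$ is determined by the deleted outsider and its place in the sublist, so there are at most $nt$ of them. By (1), each satisfies

$$I_j+pP_j=t+p(n+1-j-t)\ge t_0+p(n-k)+d/2 .$$

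As in Lemma A.1, no other factor of $W$ decreases in passing from $\tau$ to $\tau'$. The total weight of these preimages, divided by $W(\tau')$, is therefore at most

$$nt\,3^{-t_0-p(n-k)-d/2}\le\frac{t_03^{-t_0}\cdot(1+d)3^{-d/2}}{\rho}\le\frac{2^{-t_0}\cdot2}{\rho}\le\frac1{\rho_j}.$$

All preimages together thus weigh at most $\frac5{2\rho_j}W(\tau')$. Summing over $\tau'\in F_j$, and over $\tau'\in F_i\cap F_j$, gives the other two inequalities. ∎

For larger $p$, the model is close to a Mallows model on $[k]$.

**Lemma A.3.** If $p>1/2$, then $\mathbb P[h\ge1]\le10^{-3}$. Given $h=0$, the events $F_1,\dots,F_k$ are independent and each has probability at least $2/3$.

*Proof.* We use the repeated insertion encoding (Doignon et al., 2004; HA, Section 3). A list is determined by the set $J\subseteq[k]$ of unlisted products of the center, the sequence of its $|J|$ outsiders, and the numbers $I_i$ for $i\in[k]\setminus J$.

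When $J$ is empty, each $I_i$ ranges freely over $\{0,\dots,k-i\}$. This gives the second claim. With $Y=\prod_i(1-1/a_i)^{-1}$, these lists have total weight $Y\prod_i(1-a_i^{-(k-i+1)})\ge Y/2$.

By (1), each $i\in J$ has $I_i+pP_i\ge(k-i+1)+(n-k)/2$. So the lists with a given $J$ weigh at most $Y\prod_{i\in J}\xi\,3^{-(k-i+1)}$ in total, where

$$\xi=n3^{-(n-k)/2}\le n3^{-n/4}\le40\cdot3^{-10}.$$

Summing over nonempty $J$ gives $\mathbb P[h\ge1]\le2(e^{\xi/2}-1)\le10^{-3}$. ∎

**Proof of Lemma 4.2.** We may assume $q>0$. The nonzero draws are independent signs of mean $\mu/q$. Let $\lambda_m=\sqrt{2m\log(4m^2/\eta)}$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ the sum of the first $m$ signs differs from $m\mu/q$ by less than $\lambda_m$, for all $m$.

On this event the test never stops if $\mu=0$, and it never returns a wrong sign. If $\mu\ne0$, it has stopped once $m|\mu|/q\ge2\lambda_m$. This holds at some $m_0=O\big(q^2\mu^{-2}\log\frac1{|\mu|\eta}\big)$, and necessarily $m_0\ge8\log(4/\eta)$. By the Chernoff bound, $\lceil2m_0/q\rceil$ draws include $m_0$ nonzero ones, except with probability $e^{-m_0/4}\le\eta$. ∎

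**Proof of Lemma 4.3.** Let $z_x$ be the probability that $x$ is listed and above the rest of $\mathcal A\cup\{\varnothing\}$. Ties contribute equally to all options. Hence $\mu=z_i-z_\varnothing$ and $q\le z_i+z_\varnothing+2/r$. Also $z_i\ge\mathbb P[F_i]$.

Let $p\le1/2$. Exchanging $i$ and $\varnothing$ gives $z_\varnothing\le z_i/3$ by Lemma A.1. Lemma A.2 gives $z_i\ge\frac25\rho_i$. So $\mu\ge\frac23z_i=\Omega(\rho_i)$, and $q/\mu^2=O\big((z_i+1/r)/z_i^2\big)=O(c_i)$.

Let $p>1/2$. The same exchange shows that the mean given $h=0$ is at least $4/9$. By Lemma A.3, $\mu\ge0.4$, so the difficulty is $O(1)$. ∎

**Proof of Lemma 4.4.** Call a member of $\{i,j,o\}$ *active* if it is listed and above all of $L$. Let $[xy]$ be the probability that $x$ and $y$ are the highest and the second highest active members, in this order.

A given list contributes $+1$ to $\operatorname{mar}(x,y)$ if $x$ is active and above $y$. It contributes $-1$ if $y$ is active and above $x$, and $0$ otherwise. The highest active member, if there is one, wins both of its edges of the triangle, and these two contributions cancel. The third edge contributes only if a second member is active, and that member wins it. Hence each list contributes $-1$, $0$ or $1$ to the curl, and

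$$\operatorname{curl}(i,j)=[ij]+[jo]+[oi]-[ji]-[oj]-[io]. \tag{5}$$

Assume first that $p\le1/2$. We bound the three negative terms.

- Given a list counted in $[ji]$, slide $i$ up in its sublist until it is just ahead of $j$. The result is counted in $[ij]$. Together with the distance $d\ge1$, it determines the original list. So $[ji]\le\sum_{d\ge1}3^{-d}[ij]=[ij]/2$.
- Exchanging $j$ and $o$ maps the lists counted in $[io]$ injectively to lists counted in $[ij]$. By Lemma A.1, $[io]\le[ij]/3$.
- The same exchange gives $[oj]\le[jo]$.

Substituting in (5), and using $i<j$, we obtain

$$\operatorname{curl}(i,j)\ge\Big(1-\frac12-\frac13\Big)[ij]\ge\frac16\,\mathbb P[F_i\cap F_j]. \tag{6}$$

Let $f=\max\{\mathbb P[F_i],\mathbb P[F_j]\}$, so that $f\ge\frac25\rho_i$. Apply the last inequality of Lemma A.2 in both orders. Since $\rho_i\ge\rho_j$, it gives $\mathbb P[F_i\cap F_j]\ge\frac25\rho_jf$. Therefore

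$$\mu=\frac{\operatorname{curl}(i,j)}3\ge\frac{\rho_jf}{45}\ge\frac2{225}\rho_i\rho_j .$$

In each of their two assortments, $i$ and $j$ are each chosen with probability at most $\frac32f+\frac1r$, by Lemma A.2. In each of its two assortments, $o$ is one of $r$ available outsiders, so it is chosen with probability at most $1/r$. Hence $q\le2(f+1/r)$, and

$$\frac q{\mu^2}=O\Big(\frac{f+1/r}{f^2\rho_j^2}\Big)=O(c_i/\rho_j^2).$$

Now let $p>1/2$. The edits above preserve the event $h=0$, on which $j$ is listed. So (6) holds conditionally on $h=0$, where its right side is at least $2/27$. By Lemma A.3, $\operatorname{curl}(i,j)\ge0.999\cdot\frac2{27}-0.001\ge\frac1{15}$. Thus $\mu\ge1/45$ and the difficulty is $O(1)$. ∎

**Proof of Theorem 4.1.** Until a subroutine fails, there are at most $2n^2$ calls to SignTest and $n$ calls to Fact 4.5. So all calls meet their guarantees, except with probability at most $5n^2\eta\le\delta n^{-6}$. We first analyze such successful runs.

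The means in Lemmas 4.3 and 4.4 are $\Omega(n^{-2})$, so the logarithm in Lemma 4.2 is $O(\log(n/\delta))$. We count choices in units of $\log(n/\delta)$. We have $c_i\le2$ for $i\le k_0$, and summing geometric series gives

$$\sum_{i>k_0}c_i\le\frac{2V}{\rho^2},\qquad \sum_{j>k_0}\rho_j^{-2}\le\frac2{\rho^2}. \tag{7}$$

*Step 1.* The test of an outsider never stops. If $\mathcal A$ meets the center and $i$ is its earliest product of the center, the round ends within $O(c_i)$ units. This is within the budget, since $c_i\le V/\rho^2$. So exactly the products of the center are accepted.

Padding is possible whenever it is needed. Before the first rejection, all $n-k\ge r$ outsider products are undecided. After it, at least $r$ products are rejected.

A round that accepts $j$ has $j\ge i$, so it costs $O(c_j)$. At most $\lceil n/r\rceil$ rounds end in rejection. By (7), step 1 costs $O(k+nV/(r\rho^2))$.

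*Steps 3 and 4.* By Lemma 4.4, every SignTest comparison is correct. For $i<j\le k_0$, a single-probe comparison is correct with probability at least $\frac12+\frac1{225}$. So Fact 4.5 applies, and the output is $\tau^*$. The subproblems of step 4 are disjoint, so they cost $O(k)$ in total.

Quicksort compares $i<j$ at most once, with probability at most $2/(j-i+1)$, and at cost $O(c_i/\rho_j^2)$. We bound the expected cost over the pivots in three cases.

- **$j\le k_0$.** The subproblem in which the pair is compared must contain all of $i,\dots,k_0+1$. As in partial quicksort (Martínez, 2004), $i$ or $j$ must then be the first pivot drawn from this set. This has probability at most $2/(k_0+2-i)$. These pairs cost $O(k)$ in total.
- **$i\le k_0<j$.** By (7) the total is $O(\rho^{-2}\log k)=O(\rho^{-3}+\log^3k)=O(V/\rho^4+k)$.
- **$k_0<i$.** By (7) the total is $O(V/\rho^4)$.

Successful runs therefore contribute $O(\Psi)$ units to the expectation.

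Each round and each comparison of a successful run costs $O(n^4)$ units. So such a run never reaches the cap of $C_2n^6$ units, whatever the pivots. Because of the cap, the other runs contribute $O(n^6\cdot\delta n^{-6})=O(1)$ units. ∎

### A.3 Missing proofs from Section 5

**Proof of Theorem 5.1.** *Upper bound.* Let $i<j\le k$ and $j\succ_\tau i$, and exchange the names $i$ and $j$. This preserves $h$, and hence also $\sum_mP_m=\binom h2+h(n+1-k-h)$.

The exchange removes the inversion of the pair $\{i,j\}$. A third option that is not between $i$ and $j$ in the center forms the same total number of inversions with them as before. For $i<x<j$, that number changes from $\mathbf 1[x\succ_\tau i]+\mathbf 1[j\succ_\tau x]$ to $\mathbf 1[x\succ_\tau j]+\mathbf 1[i\succ_\tau x]$, which is no larger. With equal weights, $W$ therefore grows by a factor of at least $3$.

Replace the triangle probe by the probe that offers $\mathcal A_{ij}$ and scores $+1$ for $i$ and $-1$ for $j$. The proof of Lemma 4.3, with $j$ in place of $\varnothing$, shows that it has mean $\Omega(\rho_i)$ and difficulty $O(c_i)$.

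Only the last two cases in the proof of Theorem 4.1 change. At most $d$ pairs with $j-i=d$ satisfy $i\le k_0<j$, so these pairs cost $O(k)$. The pairs with $i>k_0$ cost $O\big(\sum_{i>k_0}(k-i)c_i\big)=O(V/\rho^2)$.

*Lower bound.* The instances for the third term of Theorem 3.1 have equal weights, which gives $\Omega(K)$.

For $x\in[n]$, let $\mathcal D_x$ have center $(x)$, $a_1=3$ and $3^{p(n-1)}=3\rho n$. Its single entry is set to $x$ with probability $\kappa=(9\rho n-1)/(9\rho n+n)$, and is uniform on $N$ otherwise. Let $\mathcal U$ be the uniform law on lists of length one.

Take a $\delta$-correct learner of cost $T$, and stop it before it exceeds $4T$ choices. Under $\mathcal D_x$ it still outputs $(x)$ with probability at least $1/2$. By averaging, some $x$ satisfies both of the following under $\mathcal U$: it is offered at most $12Tr/n$ times in expectation, and $(x)$ is output with probability at most $3/n\le1/10$.

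The choice laws of $\mathcal U$ and $\mathcal D_x$ agree when $x\notin\mathcal A$. So (3) and (4) give $(Tr/n)\cdot\rho^2/V=\Omega(1)$. ∎

**Proof of Theorem 5.2.** For the upper bound, run TriCh with assortments of size $\min\{r,\lfloor n/2\rfloor\}$.

For the lower bound, let $\mathcal D$ have center $(1,2)$ and $(a,b,s,g)=(9,3,1,243)$. Let $\mathcal D''$ have center $(2,1)$ and $(a,b,s,g)=(3,9,4,1)$. In both, $a$ belongs to the first product of the center. Multiplying Table 1 by $g$ gives the following weights.

| | $(1,2)$ | $(2,1)$ | $(1,o)$ | $(o,1)$ | $(2,o)$ | $(o,2)$ | $(o,o')$ |
|---|---|---|---|---|---|---|---|
| $\mathcal D$ | $3^{14}$ | $3^{12}$ | $3^{12}$ | $3^{10}$ | $3^8$ | $3^7$ | $1$ |
| $\mathcal D''$ | $3^{17}$ | $3^{18}$ | $3^{12}$ | $3^{10}$ | $3^8$ | $3^7$ | $1$ |

All weights lie in $[1,3^{18}]$, and they differ on only two of the $n(n+1)$ lists. So the total variation distance $d$ between the two models is $O(n^{-2})$.

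Under either model, every list has at least $3^{-18}$ times its uniform probability. So every available option is chosen with probability at least $3^{-18}/(r+1)$. Bounding KL by $\chi^2$, we obtain for all $|\mathcal A|\le r$

$$\mathrm{KL}_{\mathcal A}(\mathcal D\|\mathcal D'')\le3^{18}(r+1)(2d)^2=O(r/n^4).$$

The claim follows from (3). ∎

**Proof of Theorem 5.3.** Under this convention, the edits in Lemmas A.1 and A.2 never increase any $P_m$. So Lemma A.1 holds for every $p$. In Lemma A.2, the preimages that omit $j$ have relative weight at most $nt\,3^{-t}\le nt\,3^{-t_0-d/2}$. So that lemma also holds for every $p$, with $\rho=1/n$. The arguments given for $p\le1/2$ then prove the upper bound for all $p$.

For the lower bound, take $k=2$, $a=3$ and $w_0=0$. The only list that pays for a tie is $(o,o')$, where $P_1=1$. So Table 1 holds with $s=0$ and $g=3^p$. Choose $b=9+2\theta$, which solves $u_1+\theta u_2=0$.

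All entries of the table are now bounded above and below by constants that depend only on $p$. As in the proof of Lemma 3.4, the divergence from the mirror vanishes unless $1,2\in\mathcal A$. In that case $0\le\pi_1-\pi_2=O(n^{-2})$ and $\pi_2=\Omega(1/r)$, so the divergence is $O(r/n^4)$. The claim follows from (3). ∎
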